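# Transformer Language Classes Are Not Closed under Concatenation, Kleene Star, or Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Angluin, and Frank introduced the hard attention language classes $\mathsf{UHAT}$, $\mathsf{GUHAT}$, and $\mathsf{AHAT}$, and asked whether they are closed under homomorphism, inverse homomorphism, concatenation, or Kleene star. We show that all twelve answers are negative, with no complexity assumption. The same holds for softmax $\mathsf{RoPE}$-based tensor attention Transformers of constant depth and subpolynomial width and precision. Two of our tools may be of independent interest. First, every unique hard attention Transformer can be evaluated exactly after reading $o(n)$ bits of a random input on average, so none decides element distinctness. Second, causal tensor attention of any constant order and depth needs polynomially many bits per token to recognize the Kleene closure of an explicit, easily recognized language.

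## 1 Introduction

Large language models are built on the Transformer architecture [VSP+17], and they are often asked to combine skills. A model that recognizes a well-formed record may have to find one inside a document, or split a document into such records. In formal language theory, these requests correspond to concatenation and Kleene star.

Previous research has measured Transformers mainly through circuit complexity. Hao, Angluin, and Frank [HAF22] placed unique hard attention in $\mathsf{AC}^0$, and softmax attention with bounded precision lies in $\mathsf{TC}^0$ [MS23, Chi24]. Li, Liang, Shi, Song, and Wan [LLS+24] extended the latter bound to tensor attention [SHT23, AS24] with Rotary Position Embedding ($\mathsf{RoPE}$) [SAL+24]. They simulate the architecture component by component, observing that neither tuples of keys nor rotations escape the simulating model. They then defeat that model with the Kleene closure $(A_{F,r})^*$ of [AAM03], assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$.

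The language $A_{F,r}$ is finite, so all of the hardness comes from one application of the star. This points to a problem that [LLS+24] does not consider and that [HAF22] left open:

> *Are the language classes of Transformers closed under homomorphism, inverse homomorphism, concatenation, or Kleene star?*

The circuit bounds cannot settle this. Both $\mathsf{AC}^0$ and $\mathsf{TC}^0$ are closed under concatenation, and arguments through $\mathsf{TC}^0$ are conditional. Like [LLS+24], we simulate attention, but by objects whose limits can be proved outright: decision trees, sign patterns, and short descriptions of product sets. Our contributions are as follows.

- We prove that $\mathsf{UHAT}$ and $\mathsf{GUHAT}$ fail all four closure properties. The counterexamples are explicit and also defeat unique hard tensor attention of every order (Theorem 6.7). The main tool is an $o(n)$ bound on average query complexity (Theorem 4.4).
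- We prove that $\mathsf{AHAT}$ and softmax $\mathsf{RoPE}$-based tensor attention fail all four properties (Theorem 6.8). This completes the answer to the question of [HAF22]. These counterexamples are non-explicit and use length-dependent position embeddings, as the definitions of [HAF22] allow.
- For causal softmax tensor attention, one explicit language, recognized with length-independent position embeddings, already breaks concatenation, star, and letter-to-letter homomorphism (Theorem 6.9).

## 2 Related Work

**Limits of Hard Attention.** Hahn [Hah20] showed that fixing a small fraction of the input makes a unique hard attention Transformer constant. Barceló et al. [BKLP24] deduced that approximate majority, which lies in $\mathsf{AC}^0$, is out of reach. Chaudhuri and Radhakrishnan [CR96] give a similar argument for small circuits. These restriction theorems do not exclude element distinctness, whose value can be forced by fixing $O(\log n)$ bits. Closure does hold in a weaker model: without position embeddings, the masked hard attention Transformers of [YCA24] recognize exactly the star-free languages, which are closed under concatenation.

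**Lower Bounds for Tensor Attention.** The communication and dimension arguments of [SHT23, KUJ+25, CPA26] compare attention mechanisms mainly at depth one. The multi-layer hardness results of [LLS+24] are conditional. Chen, Peng, and Wu [CPW24] proved an unconditional multi-layer bound for causal matrix attention. Section 5 borrows their idea of using rapidly shrinking blocks whose incoming information can be frozen. We organize it as a nested pigeonhole argument, in the manner of Shelah's cube lemma [She88], and this form handles tuples of keys.

**Roadmap.** Section 3 defines the models. Section 4 analyzes hard attention, and Section 5 analyzes causal $\mathsf{RoPE}$-based tensor attention. Section 6 gives the hard languages and the main theorems. Section 7 concludes.

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 defines the Transformers. Section 3.3 gives a way to program them.

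### 3.1 Essential Notations

We write $[n]=\{1,\dots,n\}$, and logarithms have base two. An input $w\in\Sigma^n$ is followed by an end marker, so it occupies $N=n+1$ positions. Acceptance is read at position $N$.

A homomorphism is *non-erasing* if no letter maps to the empty word, and *letter-to-letter* if every letter maps to a letter. The *four operations* are concatenation, Kleene star, and image and inverse image under non-erasing homomorphisms. Failure of closure for these homomorphisms implies failure for general ones.

### 3.2 Transformer Block

Throughout, the number of layers $m$, the number of heads $H$, and the number of keys $t$ are constants. Matrix attention has $t=1$.

**Definition 3.1** (Unique hard attention, Definitions 7, 8, and 10 from [HAF22] when $t=1$). Position $i$ starts with an activation $y_i$ that is an arbitrary function of $(w_i,i,N)$. In each layer, each head gives every tuple $J=(j_1,\dots,j_t)\in[N]^t$ a real score, which is an arbitrary function of $y_i,y_{j_1},\dots,y_{j_t}$. It selects the activations of the lexicographically first tuple of maximum score. A mask may restrict the tuples to positions at most $i$, or at least $i$.

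The new $y_i$ is an arbitrary function of the old $y_i$ and the $H$ selections. Acceptance is an arbitrary function of the final $y_N$. The recognized languages form $\mathsf{GUHAT}_t$, and $\mathsf{GUHAT}\subseteq\mathsf{GUHAT}_1$ is the class of [HAF22].

Activations may contain their positions, so this definition covers $\mathsf{RoPE}$.

**Definition 3.2** ($\mathsf{UHAT}$ and $\mathsf{AHAT}$, Definitions 11 and 12 from [HAF22]). Take $t=1$ and activations in $\mathbb Q^d$ for a constant $d$. The initial activation is $f(w_i)+\pi(i,N)$, with an arbitrary position embedding $\pi$. Scores are rational bilinear forms, and updates are rational ReLU networks. Acceptance compares two logits computed by such a network. This gives $\mathsf{UHAT}\subseteq\mathsf{GUHAT}$. If each head instead averages over all positions of maximum score, we obtain $\mathsf{AHAT}$.

For softmax we use fixed-point numbers. Let $\mathbb F_p$ be the set of multiples of $2^{-p}$ in $[-2^p,2^p]$, and let rounding map a real number to a nearest element.

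**Definition 3.3** ($\mathsf{RoPE}$-based tensor attention, following [LLS+24] for $t=2$). Let $R_{i-j}$ be the block-diagonal matrix of plane rotations by the angles $(i-j)\theta_1,\dots,(i-j)\theta_{d/2}$. A head computes the rounded scores and values

$$s(i,J)=\frac1d\sum_{c=1}^d (W_Qy_i)_c\prod_{a=1}^t(R_{i-j_a}W_{K_a}y_{j_a})_c,\qquad v(J)_c=\prod_{a=1}^t(W_{V_a}y_{j_a})_c .$$

Let $e(i,J)$ be the rounding of $\exp(s(i,J)-\max_{J'}s(i,J'))$. The head returns the rounding of $\sum_J e(i,J)v(J)/\sum_J e(i,J)$, where both sums are exact.

Embeddings, updates, and acceptance are as in Definition 3.2, using rounded ReLU networks of constant depth and width $O(d)$. All weights, angles, and embeddings have entries in $\mathbb F_p$ and may depend on $N$. The languages recognized with $d,p=N^{o(1)}$ form $\mathsf{RTA}$ if $J$ ranges over $[N]^t$. They form the causal class $\mathsf{cRTA}$ if $J$ ranges over $[i]^t$.

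### 3.3 Lookup Programs

Our easy languages use only standard attention operations, in the style of [WGY21].

**Definition 3.4** (Lookup program). Each position $i$ holds a constant number of integer registers. Initially these contain $1$, $i$, $i^2$, and the indicator vector of its letter. A program is a fixed sequence of the following steps, executed at all positions in parallel:

1. Apply an integer affine map, a comparison, or a Boolean operation to the local registers.
2. Copy the registers of the position closest to an address $a_i$ held locally.
3. Copy the registers of the first, or the last, position $j$ whose flag $\varphi_j$ is $1$. If there is none, copy those of the first or last position.

In a *causal* program, position $i$ sees only $[i]$. A program *with a table* $\beta:\mathbb N^2\to\{0,1\}$ also receives the bit $\beta(i,n)$ at position $i$.

**Lemma 3.5** (Compiling lookup programs). The language of a lookup program, with or without a table, lies in $\mathsf{UHAT}\cap\mathsf{AHAT}\cap\mathsf{RTA}$. The language of a causal program lies in $\mathsf{cRTA}$.

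*Proof.* ReLU networks perform step 1, since on integers the indicator of $a\ge b$ is $\mathrm{ReLU}(a-b+1)-\mathrm{ReLU}(a-b)$. Step 2 uses the score $2a_ij-j^2$. For step 3, first use the score $j$ to obtain the last visible position $M$, and then use the score $2M\varphi_j\mp j$.

These scores are bilinear and integral, and each has a unique maximizer. Hence unique and averaging attention agree.

For softmax, take $t=1$, zero angles, and a sufficiently large $p=O(\log N)$, and multiply the scores by $p+1$. Every non-maximizer then has weight at most $e^{-p-1}<2^{-p-1}$, which rounds to zero. ∎

## 4 Complexity of Hard Attention Transformers

Section 4.1 proves two facts about decision lists. Section 4.2 applies them to one layer, and Section 4.3 derives the query bound. Section 4.4 treats averaging attention.

### 4.1 Decision Lists

A *decision list of width $k$* is a finite sequence of terms, each a consistent conjunction of at most $k$ literals. Its value is the index of its first true term, or $\bot$ if there is none. A *$\delta$-restriction* independently fixes each variable, with probability $\delta$, to a uniform bit.

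The next lemma is a switching lemma for restrictions that fix few variables. Its proof follows the pattern of [FSS84, SBI04].

**Lemma 4.1** (Simplifying a list). For all $k$ and all $\delta,\eta\in(0,1)$, there is a constant $c$ with the following property. Under a $\delta$-restriction, with probability at least $1-\eta$, the value of any given list of width $k$ depends on at most $c$ free variables.

*Proof.* We use induction on $k$. For $k=0$, take $c=0$.

For $k\ge1$, choose $u$ with $(1-(\delta/2)^k)^u\le\eta/2$. Scan the list $D$, picking each nonempty term that shares no variable with the terms already picked. Stop after $u$ picks or at the end of the list. Let $D'$ be the scanned prefix, and let $V$ be the set of variables in picked terms. Then $|V|\le ku$, and every nonempty term of $D'$ meets $V$.

If fewer than $u$ terms were picked, then $D'=D$. Otherwise, with probability at least $1-\eta/2$, the restriction makes a picked term true. In that case $D$ and $D'$ agree on every completion.

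Each assignment to $V$ turns $D'$ into a list of width $k-1$ on the other variables. Apply the induction hypothesis to each of these lists with failure probability $\eta/2^{ku+1}$, obtaining a constant $c'$. By a union bound, $c=ku+2^{ku}c'$ suffices. ∎

**Lemma 4.2** (Evaluating a list). Every list of width $k$ has a decision tree whose number of queries $Y$ on a uniform input satisfies $\mathbb E[Y^2]\le2k^24^k$.

*Proof.* Repeatedly take the first term not yet known to be false, and query its unread variables. Given all earlier answers, this term is true with probability at least $2^{-k}$. So the number of rounds is dominated by a geometric variable with parameter $2^{-k}$, whose second moment is at most $2\cdot4^k$. Each round makes at most $k$ queries. ∎

### 4.2 Single Hard Attention Layer

We now show that a few queries keep all activations local.

**Lemma 4.3** (One layer). For all $c,H,t$ and $\gamma\in(0,1)$, there is a constant $c^+$ with the following property. Suppose that each activation entering a layer of Definition 3.1 depends on at most $c$ out of at most $N$ independent uniform bits. Then a randomized algorithm makes at most $\gamma N$ queries in expectation and always stops with every outgoing activation depending on at most $c^+$ unread bits.

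*Proof.* Fix a position $i$, a head, and an assignment $\alpha$ to the variables of $y_i$. For each permitted tuple $J$ and each assignment $\alpha'$ to the variables of $y_{j_1},\dots,y_{j_t}$, form the term stating that the input agrees with $\alpha'$. Give this term the score computed from $\alpha$ and $\alpha'$. Sort the terms by decreasing score, breaking ties by the lexicographic order of $J$.

The result is a list of width $k=tc$. On every input, exactly one term is true for each $J$. Hence, if the input agrees with $\alpha$, the first true term identifies the selected tuple and its activations. There are at most $H2^cN$ lists in total.

The algorithm first queries each bit independently with probability $\delta=\gamma/2$, which produces a $\delta$-restriction. Let $c'$ be given by Lemma 4.1 for a value $\eta$ chosen below. Call a list *bad* if it still depends on more than $c'$ variables. The algorithm then runs the tree of Lemma 4.2 for every bad list, which determines the value of that list.

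By the Cauchy–Schwarz inequality, each list costs at most

$$\mathbb E[Y\cdot\mathbf 1_{\rm bad}]\le\sqrt{2k^24^k\eta}$$

queries in expectation. Choose $\eta$ so that this is at most $\gamma/(H2^{c+1})$. The total expected cost is then at most $\gamma N$.

At the end, every list depends on at most $c'$ unread bits. Thus $c^+=c+H2^cc'$ suffices. ∎

### 4.3 Query Complexity Bound of Unique Hard Attention

Let $0,1\in\Sigma$. A *template* is a word $\tau$ over $\Sigma\cup\{?\}$. We write $\tau[x]$ for the word obtained by filling its question marks with the bits of $x$.

**Theorem 4.4** (Sublinear average query complexity). Let $L\in\mathsf{GUHAT}_t$ and $\epsilon>0$. For all sufficiently large $n$ and every template $\tau$ of length $n$, some decision tree decides whether $\tau[x]\in L$ correctly for every $x$, and makes at most $\epsilon n$ queries on average over uniform $x$.

*Proof.* Each initial activation depends on at most one bit. Apply Lemma 4.3 to the $m$ layers in order. This is valid because, given any history of queries and answers, the unread bits remain independent and uniform.

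The final activation at position $N$ then depends on at most $c_m$ unread bits, where $c_m$ depends only on $m,H,t,\gamma$. Query these bits. The algorithm is always correct, and its expected cost is at most $m\gamma N+c_m$. This is at most $\epsilon n$ for small $\gamma$ and large $n$. Some fixing of the random choices achieves the same average cost. ∎

### 4.4 Counting Bound of Averaging Hard Attention

Averaging attention can compute majority, so it has no such query bound. We count its behaviors instead, using the layer-by-layer method of [BMM98].

**Fact 4.5** (Sign patterns, [War68] in the form of [GJ95]). If $s\ge W$, then $s$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDs/W)^W$ sign vectors in $\{-,0,+\}^s$.

**Lemma 4.6** (Behaviors of averaging attention). Fix all of an averaging Transformer from Definition 3.2 except its position embedding. Fix also at most $n^2$ words of length $n$. As the embedding varies, the Transformer accepts at most $2^{O(n\log n)}$ different subsets of these words.

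*Proof.* Treat the $W=dN$ entries of $\pi(\cdot,N)$ as real variables. We maintain a partition of $\mathbb R^W$ such that, on each part and for each word, every activation computed so far is a fixed affine function of the variables. Initially there is one part.

At an attention layer, split each part by the signs of all differences $s(i,j)-s(i,j')$, over all words and heads. These are at most $Hn^2N^3$ polynomials of degree at most two. Their signs determine the sets of maximizers, so all averages become affine.

At a ReLU layer, split each part by the signs of the $O(n^2N)$ inputs to the ReLU units. At the output, split by the signs of the logit differences.

By Fact 4.5, repeating polynomials if there are fewer than $W$, each stage multiplies the number of parts by $2^{O(n\log n)}$. There are constantly many stages, and the accepted subset is constant on each final part. ∎

## 5 Complexity of Causal $\mathsf{RoPE}$-based Tensor Attention Transformers

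Section 5.1 reduces a layer to two rounds of aggregation. Section 5.2 shows that the computation has a short description on suitable product sets. Section 5.3 finds such sets and derives a compression bound.

### 5.1 Single $\mathsf{RoPE}$-based Tensor Attention Layer

**Definition 5.1** (Aggregation network). A $(q,t,b)$-network on $N$ positions has $b$-bit states. The initial state $\sigma_i^0$ is a function of $i$ and the letter at $i$. In round $r\in[q]$,

$$\sigma_i^r=g_{r,i}\Big(\sigma_i^{r-1},\ \bigoplus_{J\in[i]^t}\phi_{r,i,J}(\sigma_i^{r-1},\sigma_{j_1}^{r-1},\dots,\sigma_{j_t}^{r-1})\Big).$$

The functions $g$ and $\phi$ are arbitrary. In each round, $\oplus$ is the operation of a commutative monoid with at most $2^b$ elements. Acceptance is a function of $\sigma_N^q$.

**Lemma 5.2** (Attention as aggregation). A causal Transformer from Definition 3.3 is a $(2m,t,b)$-network with $b=O(Hd(p+t\log N))$.

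*Proof.* Each layer takes two rounds. The rotations depend only on $i$ and $J$, so $\phi$ can compute the scores and values.

The first round uses coordinatewise maximum to store the largest score of each head next to $y_i$. The second round sums the numbers $e(i,J)$ and $e(i,J)v(J)_c$. These $H(d+1)$ sums are multiples of $2^{-2p}$ of magnitude at most $N^t2^p$. Each can therefore be computed exactly in a cyclic group of order $2^{O(p+t\log N)}$. Finally, $g$ performs the division and the update. ∎

### 5.2 Regular Cubes

Fix $q$ and $t$, and let $\kappa$ be a power of two that is sufficiently large in terms of them. Set

$$k=q(t+1),\qquad X=\kappa^{k+2},\qquad P=X^{k+1},$$

$$n_0=8\log X,\qquad n_j=8\kappa^jX^{j-1}\quad(1\le j\le k).$$

By the Gilbert–Varshamov bound, there are codes $C_j\subseteq\{0,1\}^{n_j}$ of size $2^{n_j/8}$ and minimum distance at least $n_j/4$. In particular, $|C_0|=X$. Let $C=C_0\times\dots\times C_k$.

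For the rest of this section, fix a $(q,t,b)$-network with $b\le\sqrt\kappa$. We consider inputs

$$u\,z_k\,z_{k-1}\cdots z_1\,z_0,\qquad z_j\in C_j,$$

where $u$ is a prefix of the appropriate length and two fixed letters represent the bits. The positions of $z_j$ form *block $j$*. The end marker is counted in block $0$.

**Definition 5.3** (Regular cube). Fix $u,z_k,\dots,z_{j+1}$. A *regular $j$-cube* is a product $Z_0\times\dots\times Z_j$, with $Z_i\subseteq C_i$ and $|Z_i|=X$, on which the following hold.

- **(a)** For $1\le i\le j$, the states of block $i$ in all rounds depend only on $z_i$.
- **(b)** For every $r\ge0$ with $r(t+1)<j$, the states of block $0$ after round $r$ depend only on $z_0,\dots,z_{r(t+1)}$.

Note that $Z_0=C_0$. The next lemma uses the fact that a tuple of keys meets at most $t$ blocks.

**Lemma 5.4** (Short labels). Every regular $j$-cube, with its fixed earlier input, can be given a label of $\kappa^{j+1}X^j/2$ bits. Without access to that earlier input, the label determines:

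1. the sets $Z_1,\dots,Z_j$;
2. the states of blocks $1,\dots,j$ in all rounds, at every point of the cube;
3. the states of block $0$ after each round $r$ with $r(t+1)\le j$, at every point of the cube.

*Proof.* For items 1 and 2, list each $z_i\in Z_i$ together with the states of block $i$. These are well defined by (a). The number of bits is at most

$$X\big(1+(q+1)b\big)\sum_{i=1}^jn_i\le16(q+2)b\,\kappa^jX^j .$$

For item 3, fix a round $r\ge1$ with $r(t+1)\le j$ and a position in block $0$. Group the tuples $J$ by the set $I\subseteq[j]$ of those blocks among $1,\dots,j$ that they meet. Then $|I|\le t$.

The partial aggregate of a group depends on three kinds of states from round $r-1$:

- States before block $j$, which are constant by causality.
- States of the blocks in $I$, which depend only on $(z_i)_{i\in I}$ by (a).
- States of block $0$, which depend only on $z_0,\dots,z_{(r-1)(t+1)}$ by (b).

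So the partial aggregate is a function of at most $t+1+(r-1)(t+1)=r(t+1)\le j$ coordinates, and $r$ and $I$ specify which ones. Record its table, which has at most $X^j$ entries.

All these tables take at most $q(n_0+1)2^kbX^j$ bits. The initial states of block $0$ are known from $z_0$. Combining table entries with $\oplus$ and applying $g$ then recovers its states round by round.

Since $b\le\sqrt\kappa$ and $n_0=O(\log\kappa)$, the total length is at most $\kappa^{j+1}X^j/2$ for large $\kappa$. We pad the label to exactly this length. ∎

### 5.3 Compression Bound of Multi-layer Tensor Attention

**Theorem 5.5** (Compression). There is a family $\mathcal S$ of at most $2^{P/\kappa}$ subsets of $C$, each of size between $P/2$ and $P$, with the following property. For every prefix $u$ after which the network rejects at least $3/4$ of $C$, it rejects every point of some $S\in\mathcal S$.

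*Proof.* Fix such a prefix. Let $G$ be the set of tuples $(z_1,\dots,z_k)$ that are rejected with at least half of the choices of $z_0$. By Markov's inequality, $G$ has density at least $1/2$.

We prove the following claim by induction on $j$. If $z_k,\dots,z_{j+1}$ are fixed and the resulting fiber of $G$ has density at least $2^{j-k-1}$, then there is a regular $j$-cube with $Z_1\times\dots\times Z_j$ inside that fiber.

For $j=0$, the fiber is a single point of $G$, and we take $Z_0=C_0$.

Let $j\ge1$. By averaging, at least a $2^{j-k-2}\ge2^{-k-1}$ fraction of the words $z_j\in C_j$ leave a fiber of density at least $2^{j-k-2}$. For each of them, choose a regular $(j-1)$-cube by induction and take its label. Lemma 5.4 allows at most $2^{n_j/16}$ labels. Hence some label is shared by at least

$$2^{-k-1}\,2^{n_j/8}\,2^{-n_j/16}\ge2^{\kappa/2-k-1}\ge X$$

words. Let $Z_j$ consist of $X$ of them.

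By item 1 of Lemma 5.4, these words share the same sets $Z_1,\dots,Z_{j-1}$, so the product lies in the fiber. Condition (a) holds for $i<j$ by item 2, and for $i=j$ by causality. Now let $r(t+1)\le j-1$. By item 3, the states of block $0$ after round $r$ do not depend on $z_j$. This gives (b) directly if $r(t+1)=j-1$, and together with the induction hypothesis otherwise. The claim follows.

Taking $j=k$ gives a regular cube with $P$ points, at least half of them rejected. Its label has $\kappa^{k+1}X^k/2\le P/\kappa$ bits. Since $q(t+1)=k$, the label determines the rejected points of the cube without access to $u$. Let $\mathcal S$ consist of the sets obtained in this way as $u$ varies. ∎

## 6 Hardness

Sections 6.1, 6.2, and 6.3 give the counterexamples for unique hard attention, averaging attention, and causal attention. Section 6.4 collects the main results.

### 6.1 Repeated Blocks and $(A_{F,r})^*$ Closure

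**Definition 6.1** (Matching ends). Let $\Sigma=\{0,1,\langle,\rangle\}$. The language $L_{\rm end}$ consists of the words $w$ that end in $\rangle$, whose last $\langle$ is at a position $s>1$, and whose suffix starting at $s$ is also a prefix.

This language has a lookup program. It finds $s$, lets each letter at a position $i\ge s$ compare itself with the letter at $i-s+1$, and searches for a mismatch. It also checks the last letter and that $s>1$.

**Proposition 6.2** (Concatenation). For every $t$, we have $\Sigma^*L_{\rm end}\Sigma^*\notin\mathsf{GUHAT}_t$.

*Proof.* Let $k\ge2$ be a power of two and let $\ell=3\log k$. Take the template $(\langle\,?^\ell\,\rangle)^k$, of length $n\le5k\log k$. A word $\langle u_1\rangle\cdots\langle u_k\rangle$ has a factor in $L_{\rm end}$ exactly when two of the $u_i$ are equal.

For uniform bits, the $u_i$ are distinct with probability at least $1-\binom k2k^{-3}\ge1/2$. Consider the leaf of a correct decision tree reached by such an input, and suppose that $r_i$ bits of $u_i$ have been read. The values still possible for $u_i$ form a subcube of $\{0,1\}^\ell$ of density $2^{-r_i}$.

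These subcubes are pairwise disjoint, since otherwise an input with a repeated block would reach the same leaf. Thus $\sum_i2^{-r_i}\le1$, and convexity gives $\sum_ir_i\ge k\log k\ge n/5$. The tree therefore makes at least $n/10$ queries on average, and Theorem 4.4 applies. ∎

The other three operations reduce to parity. For $t=1$, the next proposition also follows from the $\mathsf{AC}^0$ bound of [HAF22].

**Proposition 6.3** (Star and homomorphisms). Each of Kleene star, letter-to-letter homomorphism, and inverse non-erasing homomorphism takes some language with a lookup program outside $\bigcup_t\mathsf{GUHAT}_t$. For the star, the language can be finite.

*Proof.* A decision tree for parity reads every bit. By Theorem 4.4, it suffices to produce parity on a template with $\Omega(n)$ question marks.

For the star, take $\{0,11,101\}$. Its closure is the language $(A_{F,r})^*$ of [AAM03] with $A=\mathbb Z_2$, $F=\{0\}$, and $r=3$. A word without the factor $00$ lies in this closure exactly when it has an even number of ones, as pairing its ones in order shows. So the template $(?11)^k$ gives parity.

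For the homomorphism, take the words $(a_1,b_1)\cdots(a_n,b_n)$ over $\{0,1\}^2$ with $b_i\equiv b_{i-1}+a_i\pmod 2$ and $b_n=0$, where $b_0=0$. A lookup program checks these conditions by reading the preceding position. Projection to the first coordinate gives the words with an even number of ones.

For the inverse homomorphism, take $(aa)^*$, which is recognized by searching for a position $i$ with $2i=N+1$. Its inverse image under $0\mapsto aa$, $1\mapsto a$ is again the set of words with an even number of ones. ∎

### 6.2 Length-Indexed Tables

For a table $\beta$, define

$$L_\beta=\{w\in\{0,1,\#\}^*: w_i=1\text{ and }\beta(i,|w|)=1\text{ for some }i\},\qquad L_\beta^0=L_\beta\cap\{0,1\}^*.$$

The languages $L_\beta$, $L_\beta^0$, $L_\beta^0\cup\{\#\}$, and $\#^*$ have both ordinary and causal lookup programs with the table $\beta$. Let $h$ be the homomorphism that fixes $0$ and $1$ and sends $\#$ to $\#\#$.

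At each length, $L_\beta$ uses only $n$ bits of the table. Each of the four operations gathers bits from many lengths into one.

**Proposition 6.4.** There is a table $\beta$ such that none of

$$L_\beta^0\,\#^*,\qquad(L_\beta^0\cup\{\#\})^*,\qquad h(L_\beta),\qquad h^{-1}(L_\beta)$$

belongs to $\mathsf{AHAT}\cup\mathsf{RTA}\cup\mathsf{cRTA}$.

*Proof.* Choose the entries of $\beta$ independently and uniformly. For $n$ divisible by four, consider the $n^2/8$ words

$$0^{i-1}\,1\,0^{n-i-2k}\,\#^{2k},\qquad1\le i\le n/2,\quad0\le k<n/4 .$$

Their membership bits in the four languages are, respectively,

$$\beta(i,n-2k),\qquad\beta(i,n-2k),\qquad\beta(i,n-k),\qquad\beta(i,n+2k).$$

For the star, this holds because every word of $L_\beta^0$ contains a one, so the binary prefix must be a single factor. For the image, it holds because $h$ is injective. In each language, the $n^2/8$ membership bits are therefore independent and uniform.

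Fix an averaging Transformer except for its position embedding. By Lemma 4.6, the probability that some embedding makes it correct at length $n$ is at most $2^{O(n\log n)-n^2/8}$. So the probability that it can be made correct at all lengths is zero. The weights are rational, so there are only countably many such Transformers. Almost surely, none of the four languages lies in $\mathsf{AHAT}$.

At length $n$, a Transformer from Definition 3.3 has a description of $n^{1+o(1)}$ bits. The probability that some description of at most $n^{3/2}$ bits is correct at that length is at most $2^{n^{3/2}+1-n^2/8}$. This bound is summable. By the Borel–Cantelli lemma, almost surely none of the four languages lies in $\mathsf{RTA}\cup\mathsf{cRTA}$. ∎

### 6.3 Pattern Selection

**Definition 6.5** (Matching the first pattern). Let $\Delta=\{\sharp,\flat,0,1,\diamond,\bar0,\bar1\}$, where $\diamond$ is a wildcard. A word $w$ lies in $L_{\rm pat}$ if both of the following hold.

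- It has a first $\sharp$ at a position $r$ and a first barred letter at a position $s>r$.
- Whenever $w_i=\bar a$, we have $w_{r+1+i-s}\in\{a,\diamond\}$.

Since $r+1+i-s\le i$, this language has a causal lookup program without a table. The program finds $r$ and $s$, lets each barred position read its partner, and searches for a mismatch. The same holds after adding finitely many words to the language.

Let $h_\flat$ send $\flat$ to $\sharp$ and fix all other letters.

**Proposition 6.6.** For all $q,t\ge1$, there is $\epsilon=\Omega((qt)^{-3})$ such that, for infinitely many $N$, no $(q,t,b)$-network on $N$ positions with $b\le N^\epsilon$ decides any of

$$\Delta^*L_{\rm pat},\qquad(L_{\rm pat}\cup\{\sharp,0,1,\diamond\})^*,\qquad h_\flat(L_{\rm pat}).$$

*Proof.* Use the parameters of Section 5.2, and let $\nu=\sum_{j=0}^kn_j<P$. Consider the words

$$\sharp T_1\,\sharp T_2\cdots\sharp T_M\,\bar z,\qquad T_i\in\{0,1,\diamond\}^\nu,\quad z=z_k\cdots z_0\in\{0,1\}^\nu .$$

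Each of the three languages contains such a word exactly when $z$ matches some pattern $T_i$:

- A suffix in $L_{\rm pat}$ contains all of $\bar z$, and its first $\sharp$ selects a pattern.
- In a factorization for the star, every factor from $L_{\rm pat}$ contains the first barred letter. So there is exactly one such factor, and it must cover all of $\bar z$.
- A preimage under $h_\flat$ selects a pattern by turning the earlier letters $\sharp$ into $\flat$.

Set $\ell=3\log P$, $W=(k+1)\ell$, and $M=2^W/8$. The words then occupy

$$N=(M+1)(\nu+1)\le P^{3k+4}$$

positions. With $\epsilon=1/(2(k+1)(k+2)(3k+4))$, we have $N^\epsilon\le\sqrt\kappa$.

Suppose that a network with $b\le N^\epsilon$ is correct on these words. Let $\mathcal S$ be its family from Theorem 5.5. If $\mathcal S$ is empty, add any $P$-element subset of $C$ to it.

Draw a random conjunction as follows. In each of the $k+1$ blocks, sample $\ell$ coordinates with replacement, and require an independent uniform bit for each sample. A fixed point of $C$ satisfies the conjunction with probability $2^{-W}$.

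Two distinct points of $C$ differ on at least a quarter of some block. So they both satisfy it with probability at most $2^{-W}(3/4)^\ell\le2^{-W}/P$. By inclusion–exclusion, some point of a given $S\in\mathcal S$ satisfies it with probability at least

$$|S|\,2^{-W}-\frac{|S|^2}{2P}\,2^{-W}\ge\frac P4\,2^{-W}.$$

Now draw $M$ conjunctions independently. The probability that some $S\in\mathcal S$ is missed by all of them is at most $2^{P/\kappa}e^{-P/32}<1/2$. The expected fraction of $C$ that satisfies at least one of them is at most $1/8$. So this fraction is at most $1/4$ with probability at least $1/2$.

Hence some choice of $M$ conjunctions meets every $S\in\mathcal S$ and covers at most a quarter of $C$. At least one of them is consistent. Replace each inconsistent one by a copy of it, and write the resulting patterns as the prefix $u$.

After this prefix, the network rejects at least $3/4$ of $C$ and accepts a point of every $S\in\mathcal S$. This contradicts Theorem 5.5. Letting $\kappa$ grow gives infinitely many $N$. ∎

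### 6.4 Hardness Result

We can now state the three main theorems. The first two answer the question of [HAF22] in full.

**Theorem 6.7** (Main result, unique hard attention). Let $\mathcal C$ be any class with $\mathsf{UHAT}\subseteq\mathcal C\subseteq\bigcup_t\mathsf{GUHAT}_t$. Then $\mathcal C$ is closed under none of the four operations. In particular, this holds for $\mathsf{UHAT}$ and $\mathsf{GUHAT}$.

*Proof.* By Lemma 3.5, the class contains $\Sigma^*$, $L_{\rm end}$, and the three starting languages of Proposition 6.3. Closure under concatenation would contradict Proposition 6.2. Closure under any other of the four operations would contradict Proposition 6.3. ∎

**Theorem 6.8** (Main result, averaging and softmax attention). Each of $\mathsf{AHAT}$, $\mathsf{RTA}$, and $\mathsf{cRTA}$ is closed under none of the four operations.

*Proof.* Take $\beta$ from Proposition 6.4. By Lemma 3.5, each class contains $L_\beta$, $L_\beta^0$, $L_\beta^0\cup\{\#\}$, and $\#^*$. By Proposition 6.4, it contains none of the four languages built from them. ∎

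**Theorem 6.9** (Explicit failure for causal tensor attention). The languages $\Delta^*$, $L_{\rm pat}$, and $L_{\rm pat}\cup\{\sharp,0,1,\diamond\}$ are recognized by causal softmax Transformers with matrix attention, constant depth and width, precision $O(\log N)$, and position embedding $(1,i,i^2)$. In contrast, any causal $\mathsf{RoPE}$-based tensor attention Transformer with $m$ layers and $t$ keys that recognizes one of the three languages of Proposition 6.6 has

$$dp\ge N^{\Omega((mt)^{-3})}$$

for infinitely many $N$.

*Proof.* The first statement is the construction in Lemma 3.5. For the second, Lemma 5.2 gives a $(2m,t,b)$-network with $b=O(dp\log N)$. Proposition 6.6 gives $b>N^\epsilon$ for infinitely many $N$. Hence $dp\ge N^{\epsilon/2}$ for infinitely many $N$. ∎

## 7 Conclusion

This paper settles the closure question of [HAF22]: none of $\mathsf{UHAT}$, $\mathsf{GUHAT}$, and $\mathsf{AHAT}$ is closed under homomorphism, inverse homomorphism, concatenation, or Kleene star. Softmax tensor attention with $\mathsf{RoPE}$ does not restore these properties at subpolynomial width and precision. The concatenation examples show that a Transformer may be able to check a marked part of its input while no Transformer of the same kind can search for that part.

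Some variants lie beyond our methods. For unmasked averaging and softmax attention, our counterexamples use length-dependent position embeddings, and they do not cover letter-to-letter homomorphisms. Our softmax results also do not reach the polynomial precision and linear width of [LLS+24]. Explicit, unconditional counterexamples for unmasked averaging attention remain open.
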